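# Cache-Aided Coded Multicast for Files with Randomly Shared Content via Two-Server Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized files are often assembled from common objects, and the record of which file uses which object can be too large to cache. A receiver may then hold every object that interferes in a coded transmission and still be unable to cancel the interference. We overcome this obstacle with a cache placement built from two-server private information retrieval. Consider a memoryless library of $m$ files whose packets are drawn from a pool of independent uniform objects, under any sharing law that is independent of the objects. In the limit of many packets, we show that the optimal average rate lies between an entropic bound $R_{\rm LB}$ and $m^{o(1)}(R_{\rm LB}+1)$. The factor is uniform over packet lengths, numbers of receivers, cache sizes and demand distributions. We also exhibit networks with $n$ receivers whose optimal rate is $n^{o(1)}$, while random packet caching, and every placement that encodes the objects and the sharing record separately, needs rate $\Omega(\sqrt n/\log n)$ under any delivery scheme.

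## I. Introduction

Coded multicasting allows one transmission to serve many receivers, each of which cancels the terms intended for the others using its cache [2], [3]. For independent files, the resulting rate-memory trade-off is known within a constant factor, including under nonuniform demands [4], [5]. Hassanzadeh, Tulino, Llorca and Erkip [1] extended the problem to correlated files, motivated by personalized videos with common scene objects. They proposed a scheme that exploits a known matching between correlated packets, and left order-optimality for future work.

Later studies treat arbitrary joint distributions for two files, or for three files and two receivers [6]. For larger libraries, [7], [8] assume that fixed blocks are shared by fixed sets of files, and [8] proves optimality under uncoded placement in several regimes. General inner and outer bounds appear in [9], where they are matched within a constant for independent, uniformly requested files.

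In this paper the matching is itself random, and it changes from one packet position to the next. We call the list of objects used by a file its *recipe*. Cancelling another receiver's packet requires both the object and that receiver's recipe. With many personalized files, the recipes are too large to cache. With many receivers, they are too large to broadcast.

We obtain two results, both for memoryless libraries with a number of packets tending to infinity.

1. **An approximate characterization (Theorem 1).** Suppose that, given the packets of any set of files at one position, at most $L$ values of another file's packet are more likely than under the uniform distribution. Then, with $n$ receivers, $m$ files and $\nu=\min\{n,m\}$,
$$R_{\rm LB}(M)\le R^*(M)\le e^{O(\sqrt{\log(\nu L)\log\log(\nu L)})}\,\big(R_{\rm LB}(M)+1\big)$$
as $\nu L\to\infty$. The bound $R_{\rm LB}$ depends on the library only through its joint entropies. The factor does not depend on the packet length, the cache size or the demand distribution. Libraries of independent uniform objects satisfy the hypothesis with $L\le m$, for any recipes independent of the objects. Corollary 1 extends the result to a class of noisy copies.

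2. **A polynomial gain over conventional placement (Theorem 2).** On an explicit family of libraries, the optimal rate is $n^{o(1)}$. The placement of [1] needs rate $\Omega(\sqrt n/\log n)$ on this family, whatever the delivery scheme. Arbitrary codes applied separately to objects and recipes need rate $\Omega(\sqrt n)$.

Our scheme lets the cache and the broadcast act as the two servers of a private information retrieval (PIR) protocol [10], [11], although the problem has no privacy constraint. The closest earlier mechanism is the privacy-key scheme of Yan and Tuninetti [12]. There, a cache holds the answer to one random query, and the sender announces a shifted query for each receiver. In our setting this announcement would be needed at every packet position, and it would cost as much as sending the recipes. We instead obtain both queries from a coded multicast of the recipes, and we code the cached answers across all possible demands.

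The latter step exchanges the roles of cache and broadcast, an idea present in the small-memory schemes of [2], [13]. Our choice of reference files uses conditioning on random subsets, as in [14], and the multilinear extension of a submodular function [15].

Sec. II gives the model. Sec. III develops the scheme and bounds its performance. Sec. IV compares it with conventional placement, and Sec. V concludes.

## II. Network Model and Problem Formulation

**Notation:** We write $[n]=\{1,\dots,n\}$, $X_S=(X_f)_{f\in S}$ and $x^+=\max\{x,0\}$. Logarithms and entropies are in base 2.

A sender holds files $W_1,\dots,W_m$. Each consists of $B$ packets of $b$ bits, so the file size is $F=Bb$. The library is *memoryless*: the $B$ columns of packets are i.i.d. copies of a vector $X=(X_1,\dots,X_m)$, where $X_f\in\{0,1\}^b$. An error-free broadcast link connects the sender to $n$ receivers. Their requests $\mathbf f=(f_1,\dots,f_n)$ are independent of the library and i.i.d. according to $\mathbf q$, with all $q_f>0$. A caching scheme has three parts.

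- **Cache Encoder:** Before $\mathbf f$ is known, receiver $u$ stores a function $Z_u$ of the library, of at most $MF$ bits.
- **Multicast Encoder:** The sender maps the library and $\mathbf f$ to a variable-length binary codeword $Y$.
- **Multicast Decoders:** Receiver $u$ estimates $W_{f_u}$ from $(\mathbf f,Y,Z_u)$.

As in [6], probabilities are taken over the library distribution. The rate is the expected length of $Y$, over both library and demands, divided by $F$.

**Definition 1.** A rate $R$ is *achievable* if there is a sequence of schemes, with $B\to\infty$ and all other parameters fixed, whose rates have limit superior at most $R$ and whose error probabilities vanish for every demand and receiver. The infimum of achievable rates is $R^*(M)$.

Shared randomness does not change $R^*$. If a randomized scheme has mean rate $R$ and mean total error probability $\epsilon>0$, then some realization has $\text{rate}+\text{error}/\sqrt\epsilon\le R+\sqrt\epsilon$. We also use that a binary string of expected length $O(F)$ has entropy at most its expected length plus $o(F)$.

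**Definition 2 (Matched library).** Let $L\ge1$ be an integer and $1/b\le\beta\le1$. The library is *$(L,\beta)$-matched* if, for every $f$, every $S\subseteq[m]$ and every possible $x_S$, at most $L$ values $x$ satisfy
$$\Pr(X_f=x\mid X_S=x_S)>2^{-\beta b}.$$

The main example is an *object library*,
$$X_f=P_{T_f}.\tag{1}$$
Here the objects $P_1,\dots,P_L$ are independent uniform $b$-bit strings. The recipe symbols $(T_1,\dots,T_m)\in[L]^m$ have an arbitrary joint law and are independent of the objects. Given these symbols and $X_S$, the packet $X_f$ is either an entry of $X_S$ or uniform. Thus only entries of $x_S$ can have conditional probability above $2^{-b}$, and the library is $(\min\{L,m\},1)$-matched. Every library with $b=1$ is $(1,1)$-matched.

We now define the benchmark. For $\lambda\in\mathbb R_{\ge0}^m$, let the random set $S(\lambda)$ contain each $f$ independently with probability $1-e^{-\lambda_f}$. Put
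$$\Phi(\lambda)=\frac1b\sum_{S\subseteq[m]}\Pr(S(\lambda)=S)\,H(X_S).$$
For $s\in[n]$ and $v\in\mathbb R^m_{\ge0}$, put
$$\mathcal W_s=\Big\{w:\ 0\le w_f\le nq_f,\ \sum_fw_f\le s\Big\},\qquad \|v\|_s=\max_{w\in\mathcal W_s}w\cdot v.$$
The benchmark is the cut-set expression
$$R_{\rm LB}(M)=\sup_{s\in[n],\ \ell\in\{1,2,\dots\},\ w\in\mathcal W_s}\ \frac{\big(\tfrac12\Phi(\ell w)-sM\big)^+}{\ell}.\tag{2}$$

## III. Query-Split Caching and Coded Multicast Delivery (QS/CM)

We first illustrate the idea on an object library.

**Example 1.** Let $e_t\in\mathbb F_2^L$ be the $t$-th unit vector, and write $\langle y,P\rangle=\bigoplus_l y_lP_l$. A receiver whose recipe symbol is $t$ wants $\langle e_t,P\rangle$. Suppose that the vectors $e_t$ are delivered by ordinary coded multicast. The receiver hears $y=e_t\oplus z$ and computes the interference $z$ from its cache. Its packet is
$$P_t=\langle y,P\rangle\oplus\langle z,P\rangle .$$
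Everyone hears $y$. Any receiver that has cached the pool can therefore cancel the first term without knowing $t$, so this term can be sent by coded multicast.

The vector $z$ is known only to its receiver. However, that receiver can compute it for *every possible demand vector*. The second term can therefore be coded across demand vectors and stored in the cache. Broadcasting the pools at a fraction of the positions lets the receiver cancel the terms belonging to demands that did not occur.

The general scheme replaces $e_t$ by a much shorter query. It also replaces the pool and the recipes by a hierarchy extracted from the library.

### A. Retrieval Schemes and Coded Sums

**Definition 3 (Shift retrieval).** A *shift retrieval scheme* for $N$ entries, of cost $\kappa$, consists of an abelian group $\Gamma$ with $|\Gamma|\le2^\kappa$, distinct elements $\gamma_1,\dots,\gamma_N\in\Gamma$, and a map ${\rm ans}:\{0,1\}^N\times\Gamma\to\{0,1\}^\kappa$. For all $D,t,z$, the bit $D_t$ must be determined by
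$$t,\quad z,\quad{\rm ans}(D,z),\quad{\rm ans}(D,z+\gamma_t).$$
Let $\kappa(N)\ge\log N$ be the least integer cost.

For uniform $z$, this is a two-server PIR protocol. For entries of $b$ bits, we apply it to each bit with the same query, so that answers have $\kappa b$ bits. The next lemma is due to Dvir and Gopi [11] (see also [16]). We include the short argument to exhibit the shift form.

**Lemma 1.** $\kappa(N)\le e^{O(\sqrt{\log N\log\log N})}$.

*Proof.* Grolmusz's construction [17], in the form used in [11], gives $d=e^{O(\sqrt{\log N\log\log N})}$ and vectors $\gamma_t,\xi_t\in\mathbb Z_6^d$, $t\in[N]$, such that $\langle\gamma_t,\xi_t\rangle=0$ and $\langle\gamma_t,\xi_j\rangle\in\{1,3,4\}$ for $j\ne t$. In particular, the $\gamma_t$ are distinct. Define
$${\rm ans}(D,z)=\sum_jD_j(-1)^{\langle z,\xi_j\rangle}(1,\xi_j)\in\mathbb F_3^{d+1}.$$
Add the two answers and take the inner product with $(1,-\gamma_t)$. With $c_j=\langle\gamma_t,\xi_j\rangle$, the result is
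$$\sum_jD_j(-1)^{\langle z,\xi_j\rangle}\big(1+(-1)^{c_j}\big)(1-c_j)\pmod 3.$$
All terms with $c_j\in\{1,3,4\}$ vanish, which leaves $\pm2D_t$. The cost is at most $4d$. ∎

Group the packet positions into *frames* of $N_0$ positions. A string of $vN_0b$ bits per frame is said to have rate $v$.

We use the construction of [3] with an abstract index set $\mathcal K$ and a parameter $p\in(0,1]$. Divide the frames into classes indexed by $\mathcal A\subseteq\mathcal K$, giving class $\mathcal A$ the fraction $p^{|\mathcal A|}(1-p)^{|\mathcal K|-|\mathcal A|}$. Index $k$ *owns* the frames whose class contains $k$. These form a fraction $p$ of all frames.

Suppose that each $k$ has, on each frame, a string over an abelian group. Pad these strings with zeros to a common length, of rate at most $v$. Let $\psi_k[\mathcal A]$ be the concatenation of the strings of $k$ over class $\mathcal A$. The *coded sums* are
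$$\Psi_{\mathcal B}=\sum_{k\in\mathcal B}\psi_k[\mathcal B\setminus\{k\}],\qquad\emptyset\ne\mathcal B\subseteq\mathcal K.$$

**Lemma 2.** The coded sums have total rate at most $v(1-p)/p$. For $k\notin\mathcal A$, the interference $\Psi_{\mathcal A\cup\{k\}}-\psi_k[\mathcal A]$ depends only on strings on frames owned by $k$.

*Proof.* The rate is at most $v\sum_{\mathcal B\neq\emptyset}p^{|\mathcal B|-1}(1-p)^{|\mathcal K|-|\mathcal B|+1}\le v(1-p)/p$. Each interference term belongs to a class $(\mathcal A\cup\{k\})\setminus\{k'\}$ with $k'\ne k$, and this class contains $k$. ∎

### B. References and Pointers

Let $\tau_f(\lambda)$ be the average of $H(X_f\mid X_S)/b$ over $S\sim S(\lambda)$.

**Lemma 3.** Let $\rho>0$ with $\rho\ge R_{\rm LB}(M)$. For every $s\in[n]$ there is a $\lambda$ such that
$$\Phi(\lambda)\le4sM+2\rho,\qquad\|\tau(\lambda)\|_s\le4\rho.$$

*Proof.* Let $\ell=\max\{1,\lceil sM/\rho\rceil\}$, so that $sM\le\ell\rho\le sM+\rho$. Let $\lambda$ maximize $\Phi$ over the compact convex set $\ell\mathcal W_s$. By (2),
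$$\Phi(\lambda)\le2(sM+\ell\rho)\le\min\{4sM+2\rho,\ 4\ell\rho\}.$$
Differentiation gives $\nabla\Phi=\tau$. Since conditioning reduces entropy, $\tau$ is nonincreasing in every coordinate. Hence
$$\Phi(\lambda)=\int_0^1\lambda\cdot\tau(x\lambda)\,dx\ge\lambda\cdot\tau(\lambda).$$
For every $w\in\mathcal W_s$, first-order optimality now gives $\ell w\cdot\tau(\lambda)\le\lambda\cdot\tau(\lambda)\le4\ell\rho$. ∎

Assume that the library is $(L,\beta)$-matched, and set
$$\nu=\min\{n,m\},\quad J=\lceil\log\nu\rceil+2,\quad s_r=\min\{2^{r-1},\nu\},$$
$$\rho=R_{\rm LB}(M)+1,\quad N_0=\nu,\quad\kappa=\kappa(N_0L+1).$$

For $r<J$, let $\lambda^{(r)}$ be given by Lemma 3 with $s=s_r$. Independently at each position, use shared randomness to draw the sets $S(\lambda^{(r)})$. Let $S_r$ be the union of the first $r$ draws, and let $S_J=[m]$. The *level-$r$ reference* is $U_r=X_{S_r}$. The sets are known to everyone. Conditional distributions below are also conditioned on them, and entropies and probabilities of events are averaged over them.

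Put $h_r=H(U_r)/b$, $\tau_{f,r}=H(X_f\mid U_r)/b$ and $\tau_{f,0}=1$. Lemma 3 gives
$$h_r\le J(4s_rM+2\rho)\quad(r<J),\qquad\|\tau_{\cdot,r-1}\|_{s_r}\le8\rho\quad(r\le J).\tag{3}$$
The second bound uses $\mathcal W_{s_r}\subseteq2\mathcal W_{s_{r-1}}$ for $r\ge2$, and $\rho\ge1$ for $r=1$.

*1) Updates.* Fix a file $f$ and a position. Define the list
$$\Lambda_r=\{x:\Pr(X_f=x\mid U_r)>2^{-\beta b}\},$$
which has at most $L$ elements. Let $g_r$ be the value whose conditional probability given $U_r$ exceeds $1/2$, or $\perp$ if there is none. Set $g_0=\perp$. If $g_r\ne\perp$, then $g_r\in\Lambda_r$, because $\beta b\ge1$.

An *update at level $r$* occurs if $g_r\notin\{\perp,g_{r-1}\}$. It has *type $(j,r)$* if $j\le r$ is the least index with $g_r\in\Lambda_j$. Since $g_J=X_f$, the value of the update at the highest level is $X_f$. Let $e_{f,j,r}$ be the probability of an update of type $(j,r)$.

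**Lemma 4.** $\ \sum_{j\le r}e_{f,j,r}\le2b\,\tau_{f,r-1}$ and $e_{f,j,r}\le2\tau_{f,j-1}/\beta$.

*Proof.* The first bound is trivial for $r=1$, and the second is trivial for $j=1$. Markov's inequality, applied to minus the logarithm of the conditional probability of the true packet, gives
$$\Pr(g_r\ne X_f)\le b\tau_{f,r},\qquad\Pr(X_f\notin\Lambda_r)\le\tau_{f,r}/\beta.$$
An update at level $r\ge2$ requires that $g_r$ or $g_{r-1}$ differ from $X_f$. Since $\tau_{f,r}\le\tau_{f,r-1}$, the first bound follows.

The occurrence of an update of type $(j,r)$ is determined by $U_r$. Given this event, $X_f=g_r$ with probability above $1/2$. For $j\ge2$, this equality implies $X_f\notin\Lambda_{j-1}$, which proves the second bound. ∎

The first bound allows us to send a short pointer for each update, at level $r$. The second allows us to send the $b$-bit value, at the earlier level $j$.

*2) Slots.* On each frame, let the database $D_{f,j}$ consist of the lists $\Lambda_j$ of file $f$ at the $N_0$ positions. Each list is sorted and padded to $L$ entries, and one dummy entry is added. Thus $D_{f,j}$ has $N_0L+1$ entries and is determined by $U_j$ on that frame. An update of type $(j,r)$ corresponds to a pointer $t$ into $D_{f,j}$. The pointer specifies the position and is determined by $U_r$.

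Reserve $\lceil2N_0e_{f,j,r}\rceil$ *slots* per frame for type $(j,r)$. Fill them with the pointers of the first such updates, and point unused slots to the dummy entry. Any remaining updates are *overflow*.

The *query string* of $f$ at level $r$ lists $\gamma_t$ for its slots of types $(\cdot,r)$. An *answer string* at level $j$ lists one answer from $D_{f,j}$ for each slot of the types $(j,\cdot)$. A query has $\kappa$ bits and an answer has $\kappa b$ bits. By Lemma 4, either kind of string at level $r$ has rate at most
$$v_{f,r}=\kappa J\big(4\tau_{f,r-1}/\beta+1/N_0\big).$$
By (3) and $s_r/N_0\le\rho$,
$$\|v_{\cdot,r}\|_{s_r}\le A:=33\kappa J\rho/\beta.\tag{4}$$

Call $f$ *heavy* at level $r$ if $v_{f,r}>A/s_r$, and *light* otherwise. The heavy files satisfy $\sum nq_f<s_r$. Otherwise some $w\in\mathcal W_{s_r}$ of total weight $s_r$ would be supported on them, contradicting (4). Their weights $nq_f$ therefore form an element of $\mathcal W_{s_r}$, and
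$$\sum_{f\text{ heavy}}nq_fv_{f,r}\le A.\tag{5}$$

### C. Query-Split Cache Encoder

Fix $\alpha\in(0,1]$. The scheme will use memory at most $\alpha M$. A level $r<J$ is *open* if $s_rM<\rho$, and *cached* otherwise. By (3), $h_r\le6Jr'$ with $r'=\rho$ at open levels and $r'=s_rM$ at cached levels.

At each cached level we use two partitions of the frames.

- The *receiver partition* has $\mathcal K=[n]$ and $p_r=\alpha/(24J^2s_r)$.
- The *demand partition* has $\mathcal K=[m]^n$ and $p'_r=\min\{1,\ 4JA/(\alpha s_rM)\}$.

**First part of the cache.** At each cached level $r$, receiver $u$ stores $U_r$ on the frames that it owns.

**Splitting the queries.** Fix any demand vector $\mathbf f$. At each cached level $r$, form the coded sums of the receivers' query strings under the receiver partition. Receivers requesting heavy files contribute zeros. To each slot of receiver $u$, of type $(j,r)$ and with pointer $t$, assign a pair $(z,y)$ with $y=z+\gamma_t$ as follows.

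- If $r$ is cached, $f_u$ is light at level $r$, and $u$ does not own the frame, let $y$ be the symbol of the coded sum that contains this $\gamma_t$. Let $z$ be the interference in that symbol.
- If $r$ is cached, $f_u$ is light at level $r$, and $u$ owns the frame, let $(z,y)=(-\gamma_t,0)$.
- In all other cases, let $(z,y)=(0,\gamma_t)$.

Query strings at level $r$ are functions of $U_r$. Lemma 2 therefore gives the following property.

> **(Z)** For every demand vector, each $z$ of receiver $u$ is determined by that vector and the first part of the cache of $u$.

The *public answer string* of $u$ at level $j$ consists of the values ${\rm ans}(D_{f_u,j},y)$. Its *private answer string* consists of the values ${\rm ans}(D_{f_u,j},z)$.

**Second part of the cache.** At each cached level $j$, receiver $u$ stores coded sums under the demand partition. The string of index $\mathbf f\in[m]^n$ is the private answer string that $u$ would have under demand $\mathbf f$. It is replaced by zeros if $f_u$ is heavy at level $j$.

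### D. Query-Split Coded Multicast Encoder

Let $\mathbf f$ be the actual demand. Delivery has four steps.

*1) Queries.* At open levels, send $U_r$ at all positions. At cached levels, send the coded sums of the query strings, and send the strings of receivers with heavy requests uncoded. At level $J$, send the query string of each distinct requested file.

After this step, every receiver knows every $y$ of every receiver. By (Z), each receiver also recovers its own pointers from $\gamma_t=y-z$.

*2) Public answers.* At each cached level $j$, send the coded sums of the public answer strings under the receiver partition, with zeros for heavy requests. On the frames it owns, a receiver knows $U_j$ and all the $y$'s, so it can compute everyone's public answers there. By Lemma 2, each receiver with a light request recovers its own public answers on all frames.

*3) Private answers.* At each cached level $j$, send $U_j$ on the frames owned by $\mathbf f$ in the demand partition. On those frames, (Z) allows receiver $u$ to compute its private answers for every demand vector. If its request is light, it applies Lemma 2 to the second part of its cache and recovers its actual private answers on all frames.

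*4) Remaining data.* At cached levels, send both answer strings of each heavy request uncoded. At open levels, the receivers compute their answers themselves. The answers at level $J$ belong to slots of type $(J,J)$, where $(z,y)=(0,\gamma_t)$. They are the same for all receivers requesting a given file, and are sent once per distinct requested file. Finally, send the positions and values of the overflow updates of each distinct requested file.

For every slot, the receiver now has $t$, $z$ and both answers, and hence the database entry. It thus knows all updates of its file. At each position it outputs the value of the update at the highest level.

### E. Performance of QS/CM

**Theorem 1.** Every memoryless library satisfies $R^*(M)\ge R_{\rm LB}(M)$. There is an absolute constant $C$ such that, if the library is $(L,\beta)$-matched, then for all $n$, $\mathbf q$, $M\ge0$ and $\alpha,\epsilon\in(0,1]$,
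$$R^*(\alpha M)\le\frac{CJ^4\,\kappa(\nu L+1)}{\alpha\beta}\,\big(R_{\rm LB}(M)+1\big),\tag{6}$$
$$R^*(7M)\le\frac{CJ^4\,\kappa(\lceil\nu/\epsilon\rceil L+1)}{\beta}\,\big(R_{\rm LB}(M)+\epsilon\big).\tag{7}$$
In particular, every object library satisfies
$$R_{\rm LB}(M)\le R^*(M)\le e^{O(\sqrt{\log m\log\log m})}\big(R_{\rm LB}(M)+1\big).$$

*Proof.* **Lower bound.** Fix $s$, $\ell$ and $w\in\mathcal W_s$. Since $\Phi$ is nondecreasing, we may assume $\sum_fw_f=s$. Let $\eta(k)$ be the average of $H(X_S)/b$ when $S$ is the set of values in $k$ i.i.d. draws from $w/s$. The function $\eta$ is nondecreasing and concave, and $\eta(0)=0$. A Poisson number of draws with mean $s\ell$ produces the set $S(\ell w)$. Jensen's inequality therefore gives $\Phi(\ell w)\le\eta(s\ell)$.

For the analysis, independently mark a receiver requesting $f$ with probability $w_f/(nq_f)$. The marked set $\mathcal A$ has size $a\sim{\rm Bin}(n,s/n)$. Given $\mathcal A$, the marked requests are i.i.d. according to $w/s$.

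Draw $\ell$ independent demand vectors conditionally on $\mathcal A$. Their codewords and the caches in $\mathcal A$ determine all $a\ell$ marked requests with vanishing error. By Fano's inequality,
$$\eta(a\ell)\le aM+\ell R_{\mathcal A}+o(1),$$
where $R_{\mathcal A}$ is the rate conditioned on $\mathcal A$. Averaging gives $\mathbb E\,\eta(a\ell)\le sM+\ell R$ for every achievable $R$.

Concavity and monotonicity give $\eta(a\ell)\ge\eta(s\ell)\min\{a,s\}/s$. Moreover,
$$\mathbb E\min\{a,s\}=s-\tfrac12\mathbb E|a-s|\ge s-\tfrac12\sqrt s\ge s/2.$$
Thus $\Phi(\ell w)/2\le sM+\ell R$, as required.

**Memory.** References are stored and sent by typical-set coding, using $h_rb+o(1)$ bits per position. This is the only source of error, and its probability vanishes. A cached level uses memory at most
$$p_rh_r+\frac A{s_r}\cdot\frac{1-p'_r}{p'_r}\le\frac{\alpha M}{4J}+\frac{\alpha M}{4J}.$$
The total is at most $\alpha M/2$. The slack allows us to perturb $p_r$ and $p_r'$ to nearby rationals. We take $B$ along multiples that make all class sizes integral.

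**Rate.** By (5) and Lemma 2, a cached level costs at most
$$3A+\frac{2A}{s_rp_r}+p'_rh_r\le\frac{75J^2A}{\alpha}.$$
An open level costs $h_r\le6J\rho\le A$. The vector of probabilities $\Pr(f\text{ is requested})$ belongs to $\mathcal W_\nu$, and $s_J=\nu$. By (4), level $J$ therefore costs at most $3A$.

It remains to count overflow. For a given file, frame and type, the number $K$ of updates is binomial with mean $\bar k=N_0e_{f,j,r}$. There is no overflow if $\bar k=0$. Otherwise,
$$\mathbb E(K-2\bar k)^+\le\frac{\mathbb E(K-\bar k)^2}{4\bar k}\le\frac14.$$
Each overflow update takes $1+\lceil\log N_0\rceil+b\le3\kappa b$ bits, including a continuation flag. One more bit ends the list, so its expected length is at most $2\kappa b$. There are at most $\nu$ distinct requested files and $J^2$ types. The overflow rate is thus at most $2\kappa J^2\nu/N_0\le JA$.

The total rate is $O(J^3A/\alpha)$, which proves (6).

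For (7), take $\alpha=1$, $\rho=R_{\rm LB}(M)+\epsilon$ and $N_0=\lceil\nu/\epsilon\rceil$. If level 1 is not open, store all of $U_1$ at every receiver and treat that level as open. This takes additional memory $h_1\le4M+2\rho\le6M$. Bound (4) is then needed only for $r\ge2$, where it does not use $\rho\ge1$. Since $\nu/N_0\le\rho$ still holds, the remaining estimates are unchanged.

The last statement follows from (6) and Lemma 1, with $\alpha=\beta=1$ and $\nu,L\le m$. ∎

The result extends to libraries built from several matched components.

**Corollary 1.** Suppose that each $X_f$ is a function of $(X_f^1,\dots,X_f^c)$. Assume that each $X^k$ is an $(L,1)$-matched library with packet length $b_k\le b$, and that $H(X^k_S)\le H(X_S)$ for all $k$ and $S$. Then
$$R^*(M)\le c^2\,CJ^4\kappa(\nu L+1)\big(R_{\rm LB}(M)+1\big).$$

*Proof.* At each position, the sender samples the components from their conditional law given $X$. It serves each component with a fraction $1/c$ of the cache. When memory and rate are measured in bits per position, the entropy assumption shows that benchmark (2) for $X^k$ is at most that for $X$. Apply (6) with $\alpha=1/c$ and add the $c$ rates. ∎

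For example, let $X_f=P_{T_f}\oplus E_f$. Let the $E_f$ be independent of each other and of $(P,T)$, and uniform on a set of $2^{\delta b}$ strings, with $\delta b$ a positive integer. Given the recipes, two packets built on the same object have joint entropy at most $(1+2\delta)b$, which is the kind of inexact match considered in [1]. Take the object library and the indices of the $E_f$ as the two components. Conditioning on either one verifies the entropy assumption for the other. The factor is again $m^{o(1)}$, uniformly in $\delta$.

## IV. Comparison with Conventional Placement and Discussions

The second part of the QS/CM cache combines objects using coefficients that depend on many recipes. We now show that a strong dependence of this kind is necessary.

Consider an object library, and let $P$ and $T$ now denote the objects and recipes at all $B$ positions. We give both to the sender, which only strengthens the converse.

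**Definition 4 (Steered placement).** A placement is *$\mu$-steered* if each $Z_u$ is determined by a pair $(Z'_u,Z''_u)$ with the following properties. The variable $Z'_u$ and an auxiliary variable $V_u$ are functions of $T$, the variable $Z''_u$ is a function of $(P,V_u)$, and
$$H(Z'_u)\le MF,\qquad H(Z''_u)\le MF,\qquad H(V_u)\le\mu B.$$
For randomized placements, these conditions are imposed on each realization.

The functions may be nonlinear and may code across all positions. Three examples follow.

- Arbitrary separate codes for objects and recipes are $0$-steered.
- Storing whole objects, selected by any rule based on the recipes, is $L$-steered. Here $V_u$ is the selected subset of $[B]\times[L]$.
- Storing $MB$ file packets chosen independently of the library realization, as in [1], is $(M\log L)$-steered. Here $V_u$ lists the recipe symbols of these packets.

**Theorem 2.** Let $L$ be a sufficiently large power of two. Consider library (1) with i.i.d. uniform recipe symbols, uniform demands, and
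$$b=L,\qquad n=L^2,\qquad m=L^3,\qquad M=L/4.$$

(a) The optimal rate satisfies $R^*(M)\le e^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$.

(b) For $L\le\mu\le L^2$, every rate achievable with $\mu$-steered placement and arbitrary delivery exceeds $10^{-4}L^2/\mu$.

The first two examples are $L$-steered and need rate $\Omega(\sqrt n)$. The third needs rate $\Omega(\sqrt n/\log n)$. With no cache, sending the pool and the requested recipes costs $L(1+\log L)$. These placements therefore save at most a factor $O(\log^2n)$, even though a cache can hold a quarter of all the objects.

*Proof.* (a) Since $H(X_S)\le\min\{|S|,L\}\,b+|S|\log L$, every $w\in\mathcal W_s$ satisfies
$$\Phi(\ell w)-2sM\le\big(\min\{s\ell,L\}-sM\big)+\Big(\min\{s\ell,m\}\frac{\log L}b-sM\Big).$$
The first term is positive only if $s<4$, so it is at most $4\ell$. The second is positive only if $s<4L\log L$, so it is at most $4\ell\log^2L$. Hence $R_{\rm LB}(M)\le2+2\log^2L$, and Theorem 1 applies.

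(b) We use two standard facts.

- *Shearer's inequality* [18]. Let a random index set $I$ be independent of $(\Xi,\Omega)$ and contain each coordinate of $\Xi$ with probability $\sigma$. Then $H(\Xi_I\mid I,\Omega)\ge\sigma H(\Xi\mid\Omega)$.
- *Marton's inequality* [19]. A random vector in $[L]^B$ with entropy $B\log L-\Delta$ can be coupled with a uniform vector so that their expected Hamming distance is at most $\sqrt{B\Delta}$.

Suppose that $R=10^{-4}L^2/\mu$ is achievable, so that $H(Y\mid\mathbf f)\le RF+o(F)$. We omit terms that are $o(F)$ as $B\to\infty$. Set
$$s=\lfloor L^3/(100\mu)\rfloor,\qquad s'=\lfloor L/200\rfloor,$$
and note that $2s'\le s\le n$.

Take a uniformly random ordering of the receivers $1,\dots,s$, and an independent uniform $k\in[s']$. Let $u$ be the $k$-th receiver in the ordering, and let $\mathcal A$ be the set of its predecessors. Define
$$\Theta=(V_1,\dots,V_s,Z'_{\mathcal A}),\qquad Q=(\mathbf f,\mathcal A,u,\Theta),\qquad\Omega=(Y,Q,Z''_u).$$
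Write $t=T_{f_u}\in[L]^B$ and $W=W_{f_u}$. The objects $P$ are independent of $(T,Q)$, and $Z''_u$ is a function of $(P,Q)$.

*Step 1: $\Omega$ and $t$ nearly determine $W$.* The chain rule along the random ordering gives
$$I(Y;Z'_u\mid P,Q)\le RF/s'.$$
Since $I(P;Z'_u\mid Q)=0$,
$$I(P;Z'_u\mid\Omega)\le I(P,Y,Z''_u;Z'_u\mid Q)=I(Y;Z'_u\mid P,Q).$$
Receiver $u$ decodes $W$ from $(\Omega,Z'_u)$, and $W$ is a function of $(P,t)$. Fano's inequality therefore yields
$$H(W\mid\Omega,t)\le I(P;Z'_u\mid\Omega,t)\le RF/s'+B\log L.\tag{8}$$

*Step 2: $t$ is nearly uniform given $(P,\Omega)$.* Fix $\mathcal A$. Then $u$ is uniform over the $j\ge s/2$ receivers in $[s]\setminus\mathcal A$, independently of $(P,T,Y,\mathbf f,\Theta)$. Let $\mathcal D$ be the set of files that these receivers request. Each file belongs to $\mathcal D$ with a probability $\sigma$ satisfying
$$\frac jm\Big(1-\frac s{2m}\Big)\le\sigma\le\frac jm.$$
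By subadditivity and Shearer's inequality,
$$\begin{aligned}
\sum_{v\in[s]\setminus\mathcal A}H(T_{f_v}\mid P,Y,\mathbf f,\Theta)&\ge H(T_{\mathcal D}\mid\mathbf f,\Theta)-H(Y\mid\mathbf f)\\
&\ge\sigma\big(mB\log L-H(\Theta)\big)-RF.
\end{aligned}$$
We have $H(\Theta)\le B(s\mu+s'Mb)$. Dividing by $j$ and averaging over $\mathcal A$ gives
$$H(t\mid P,\Omega)\ge B(\log L-\theta),\qquad\theta=\frac{s\log L}{2m}+\frac{s\mu+s'Mb}{m}+\frac{2Rb}{s}.\tag{9}$$

*Step 3: $\Omega$ would reveal too much of the pool.* Apply Marton's inequality conditionally on $(P,\Omega)$, and then apply Jensen's inequality. By (9), there is a uniform $t'\in[L]^B$, independent of $(P,\Omega)$, that differs from $t$ in at most $B\sqrt\theta$ positions on average.

Let $W'$ be the file assembled from $P$ with recipe $t'$. Each object is selected with probability $1/L$, so Shearer's inequality gives
$$H(W'\mid t',\Omega)\ge\frac{H(P\mid\Omega)}L\ge F\Big(1-\frac{M+R}L\Big).$$
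On the other hand, $W'$ agrees with $W$ wherever $t'$ agrees with $t$. Hence
$$\begin{aligned}
H(W'\mid t',\Omega)&\le H(t)+H(W\mid\Omega,t)+H(W'\mid W,t,t')\\
&\le B\log L+H(W\mid\Omega,t)+F\sqrt\theta.
\end{aligned}$$
Combining these bounds with (8), we obtain
$$1-\frac{M+R}L\le\frac R{s'}+\frac{2\log L}b+\sqrt\theta.\tag{10}$$

The left side of (10) is at least $3/4-10^{-4}$. As $L\to\infty$, uniformly in $\mu$, we have $R/s'\le0.02+o(1)$ and
$$\theta\le0.01+0.00125+0.02+o(1).$$
The right side of (10) is therefore below $1/4$ for large $L$, a contradiction. ∎

**Remark 1.** In Theorem 2, a cache holds $n/4$ bits per position. Part (b) shows that rate $n^{o(1)}$ requires $\mu\ge n^{1-o(1)}$. The recipe information that steers the coding of the objects must be almost as large as the cache itself.

**Remark 2.** Any improvement to Lemma 1 improves Theorem 1. Conversely, suppose that $R^*/(R_{\rm LB}+1)$ could exceed every polylogarithm of $\nu L$ on $(L,1)$-matched libraries. Then $\kappa(N)$ would not be polylogarithmic, whereas the lower bounds known to us for general two-server PIR are logarithmic, as in [20]. A recent preprint [21] gives two-server PIR with communication $2^{O((\log\log N)^2)}$. We have not established that its protocol fits Definition 3, and we do not use it.

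## V. Conclusion

For memoryless object libraries, the joint entropies determine $1+R^*(M)$ within a factor $m^{o(1)}$, whatever the sharing law, packet length and demand distribution. The receivers need not learn one another's recipes to obtain the multicast gain. Our scheme achieves this by splitting retrieval queries between the cache and the broadcast, and conventional placement can be worse by a factor $n^{1/2-o(1)}$.

Three questions remain open. We do not know whether the factor can be made constant. Theorem 1 gives a weak bound for long-packet libraries that are matched only for very large $L$ or very small $\beta$. Finally, the demand partition uses a number of frames exponential in $m^n$, so a practical scheme would need a much smaller construction.
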